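# Pricing Social Visibility against the Optimal Mechanism: Tight Revenue Guarantees for Concave Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network (OSN) can sell visibility to requesters by paying at most $b$ suppliers to follow them. Earlier work approximates the best posted price when all valuations are known. We let valuations be private and independent, give each supplier a fixed cost of participating, and compete with the revenue of the best Bayesian truthful mechanism. We assume that the cost distribution functions are concave.

When these distributions and the requesters' payment rates are known, sequential posted prices earn a $1-1/e-1/\sqrt b$ fraction of the optimum. No polynomial-time mechanism guarantees a constant above $1-1/e$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The ratio $1-1/e-\epsilon$ extends, with additive error $\epsilon$, to private requesters with known finitely supported priors.

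When the payment rates are known but the cost distributions are not, a randomized greedy rule earns $1/2$ of the optimum for every $b$, and $0.626$ for large $b$. Without the budget, paying a quarter of each marginal contribution earns $3/4$, which is optimal among prior-independent mechanisms. Shapley division also attains $3/4$ at a potential-maximizing equilibrium. The supplier-side guarantees hold for every monotone submodular value function.

## I. Introduction

Users of an OSN benefit when more people see their content, and other users will lend them an audience for a reward. Zheng, Xie and Lui [1] proposed that the OSN operator run this market. It posts prices, selects at most $b$ willing suppliers, keeps a commission, and divides the rest by the Shapley value. Their algorithm approximates the best *posted price* when the operator knows every valuation.

An operator does not know the valuations, and it could run an auction instead. We therefore ask: *how much of the revenue of the best truthful mechanism can be collected efficiently, and are posted prices enough?*

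Revenue is a submodular function minus payments. For arbitrary costs, such an objective admits no constant-factor approximation in polynomial time (see [4]). Known guarantees have the form $(1-1/e)f(O)-c(O)$, where $f(O)$ and $c(O)$ are the value and cost of an optimal set [4]–[7]. This bound can be negative. It also concerns welfare, so it ignores the rents that a truthful mechanism leaves to suppliers.

We overcome both obstacles when supply is concave, which includes uniform costs on $[0,a]$ and exponential costs. Our contributions, for independent concave cost distributions, are:

- **The optimal efficient ratio.** With known distributions and payment rates, posted prices earn $1-1/e-1/\sqrt b$ of the optimal revenue (Theorem 2). The constant $1-1/e$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 1). Up to arbitrarily small errors, it also holds for private requesters with known finitely supported priors (Theorem 5).
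- **Nearly the same ratio without priors.** With known payment rates, a greedy rule that never sees the distributions earns $1/2$ for every $b$, and $0.626-O(b^{-1/6})$ after a warm-up (Theorems 3 and 4). It reaches $1-1/e-O(b^{-1/6})$ if supply has elasticity at most $1/(e-1)$.
- **An optimal commission.** With known payment rates and no budget, a flat commission earns $3/4$, using either sequential offers or Shapley division at a potential-maximizing equilibrium. No prior-independent truthful mechanism does better, whatever its running time (Theorem 6).

## II. Model & Problem Formulation

### A. The Social Visibility Model

We use the network model of [1]. The OSN is a directed graph on $U$ users. Let $\mathcal V(i,d)$ be the set of users with a path of length at most $d$ to $i$. The visibility of $i$ is $|\mathcal V(i,\tau)|$, for a fixed threshold $\tau$.

There are disjoint sets of requesters and suppliers. The operator hires a set $M$ of at most $b$ suppliers and links each of them to every served requester. A served requester $r$ gains

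$$I_r(M)=\Big|\bigcup_{j\in M}\mathcal V(j,\tau-1)\setminus\mathcal V(r,\tau)\Big|.$$

This does not depend on who else is served, because a path can go straight to $r$ at its first new link. Each $I_r$ is a coverage function, so it is monotone and submodular. As in [1], only the gains of served requesters count.

### B. Pricing with Private Valuations

**Requesters.** Requester $r$ has a value $p_r\in[0,1]$ per unit of gain.

**Suppliers.** Supplier $j$ bears a private cost $c_j\ge0$ if hired, with distribution function $F_j$. She accepts any offer of at least $c_j$. All values and costs are independent. In [1] the cost is instead proportional to the supplier's credited contribution. Theorem 7 treats that version.

**Definition 1.** $F$ has *elasticity at most $\eta$* if $F(tq)\ge t^\eta F(q)$ for all $q\ge0$ and $t\in[0,1]$.

A distribution function that is concave on $[0,\infty)$ has elasticity at most 1.

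**Problem 1 (Optimal mechanism).** Maximize the expected payments of requesters minus the expected payments to suppliers, over Bayesian incentive compatible (BIC), interim individually rational (IR) mechanisms. Call the optimum $\mathrm{OPT}_2$.

If the requesters' payment rates are fixed, for example by a posted price, then hiring $M$ brings in a nonnegative combination of the $I_r(M)$. This gives the central sub-problem.

**Problem 2 (Optimal hiring).** Given a monotone submodular $f$ with $f(\emptyset)=0$, maximize the expectation of $f(M)$ minus the payments to suppliers, over BIC and IR mechanisms with $|M|\le b$. Call the optimum $\mathrm{OPT}(f)$.

We write $f(O\mid S)=f(O\cup S)-f(S)$ and $c(O)=\sum_{j\in O}c_j$. A mechanism is *prior-independent* if it does not use the $F_j$. When priors are known, we count sampling, one-variable maximization and one-variable root finding on them as unit-cost operations.

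## III. Algorithms for Optimal Pricing

All proofs are in the Appendix.

### A. Hardness Analysis

**Theorem 1.** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time IR mechanism guarantees $(1-1/e+\epsilon)\mathrm{OPT}(f)$, even with one requester, $\tau=2$, and known concave distributions.*

Theorem 1 is inherited from maximum coverage and holds with zero costs. The issue is whether private costs force a further loss.

**Our approach.** Our two algorithms make each supplier at most one take-it-or-leave-it offer, so truthful behavior is a dominant strategy. They lose value when a supplier hired by the optimal mechanism declines. Concavity lets us charge this loss to the payment that the optimal mechanism makes to her.

### B. Design & Analysis of `BargainPrice`

**The price rule.** Fix a hired set $S$, a weight $u\in(0,1]$ and a slot fee $z\ge0$. For $j\notin S$, put $s_j=f(j\mid S)$ and $\sigma_j=(s_j-z)^+$. Her price is the asymmetric Nash bargaining price

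$$q_j=\arg\max_{0\le q\le\sigma_j}F_j(q)^u(\sigma_j-q).$$

Her *rate* $x_j$ is $F_j(q_j)$ if $s_j>z$, any number in $[0,F_j(0)]$ if $s_j=z$, and $0$ if $s_j<z$. Choose $z$ and the rates so that

$$\sum_jx_j\le b,\qquad z\Big(b-\sum_jx_j\Big)=0.\tag{1}$$

For concave $F_j$, the price is unique and continuous in $\sigma_j$. The freedom at $s_j=z$ fills the jumps of the total rate, so the intermediate value theorem gives a solution of (1).

**Algorithm 1: `BargainPrice`**

1. Give each supplier an independent uniform arrival time in $[0,1]$. On the $i$-th of $b$ equal subintervals, set $u(t)=(1+1/b)^{i-1-b}$.
2. At the start of each subinterval and after each hire, recompute $(q_j,x_j)$ for all $j\notin S$, including those who have already arrived.
3. When $j$ arrives at time $t$ with $x_j>0$, offer her $q_j$ with probability $\frac{x_j}{F_j(q_j)}\exp\big(-\int_0^tx_j\big)$. Hire her if she accepts.
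4. Stop at time 1 or after $b$ hires.

**Theorem 2.** *If every $F_j$ is concave and known, `BargainPrice` has expected revenue at least*

$$\Big(1-\frac1e-\frac1{\sqrt b}\Big)\mathrm{OPT}(f).$$

Theorem 2 shows that, for large $b$, private costs and the restriction to posted prices together cost nothing in the worst-case ratio. For $b<1/\epsilon^2$, the optimal mechanism can be run by enumerating supplier sets. Thus $1-1/e-\epsilon$ is achievable for all $b$, in polynomial time for fixed $\epsilon$.

### C. Design & Analysis of `HandicapGreedy`

Without priors, we let competition set the prices. Each supplier receives a random handicap. A heavier handicap delays her turn but raises her share.

**Algorithm 2: `HandicapGreedy`$(\kappa,k)$**

1. *Warm-up.* Until $k$ suppliers are hired or all have been approached, take the unapproached $j$ with the largest $f(j\mid S)$ and offer her $f(j\mid S)/e$.
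2. Draw an independent uniform $v_j\in[0,1]$ for each unapproached supplier.
3. *Main stage.* Take the unapproached $j$ with the largest $v_jf(j\mid S)$ and offer her $\kappa(1-v_j)f(j\mid S)$. Repeat until $b$ suppliers are hired in total or no unapproached supplier has positive marginal value.

**Theorem 3.** *For every $b$ and every cost vector, `HandicapGreedy`$(1/2,0)$ has expected revenue at least $\frac12\max_{|O|\le b}\big(f(O)-2c(O)\big)$. If all elasticities are at most 1, its expected revenue is at least $\mathrm{OPT}(f)/2$.*

**Theorem 4.** *Let $k=\lceil b^{5/6}\rceil$ and $\rho=\frac23-\frac16(2\ln2-1)^{3/2}>0.626$.*

*(a) If all elasticities are at most 1, `HandicapGreedy`$(1/2,k)$ has expected revenue at least $(\rho-O(b^{-1/6}))\,\mathrm{OPT}(f)$.*

*(b) For every cost vector, `HandicapGreedy`$(1/e,k)$ has expected revenue at least*

$$\big(1-1/e-O(b^{-1/6})\big)\max_{|O|\le b}\big(f(O)-e\,c(O)\big).$$

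*If all elasticities are at most $1/(e-1)$, the maximum has expectation at least $\mathrm{OPT}(f)$.*

The implied constants are absolute. For large $b$, part (a) comes within $0.006$ of the limit in Theorem 1 without any cost information.

### D. Private Requesters

**Theorem 5.** *Suppose the $F_j$ are concave and known, and each $p_r$ has a known distribution with finite support. For each fixed $\epsilon>0$ there is a polynomial-time mechanism with expected revenue at least $(1-1/e-\epsilon)\mathrm{OPT}_2-\epsilon$. It is BIC and interim IR for requesters, and dominant-strategy truthful and ex post IR for suppliers.*

With Theorem 1, this determines the approximability of Problem 1 under these assumptions.

## IV. Algorithms for Fair Division of Contribution

We return to the scheme of [1], in which suppliers receive a fixed fraction $\alpha$ of the proceeds. Put

$$\alpha_\eta=\eta(1+\eta)^{-1-1/\eta},\qquad\text{so that }\alpha_1=1/4.$$

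Without a budget, there are two natural ways to run it.

**Sequential offers.** Visit the suppliers in any order independent of their costs, and offer each $\alpha f(j\mid S)$.

**Shapley division.** Anyone may join, and each member $j$ of the resulting set $S$ receives $\alpha\phi_j(S)$. Here $\phi_j(S)$ is her Shapley value for $f$ restricted to $S$. There is a function $\Phi$ with $\Phi(S)-\Phi(S-j)=\phi_j(S)$ [19]. Hence every maximizer of $\alpha\Phi(S)-c(S)$ is a pure Nash equilibrium of the complete-information game [20]. The *potential-maximizing equilibrium* is the maximizer chosen by a fixed tie-breaking order that prefers larger sets.

**Theorem 6.** *Suppose there is no budget, all elasticities are at most $\eta$, and $\alpha_\eta\le\alpha\le1$. Then sequential offers have expected revenue at least $(1-\alpha)\mathrm{OPT}(f)$. So does Shapley division at the potential-maximizing equilibrium.*

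*For concave distributions, $\alpha=1/4$ gives the ratio $3/4$. No prior-independent truthful IR mechanism guarantees more, even with one supplier.*

So the best prior-independent ratio for a whole network equals that for a single supplier. We do not claim that the equilibrium is efficiently computable. The sequential version is.

**Per-unit costs.** In [1], supplier $j$ bears $c_j$ per unit of credited contribution. Fix the requester price $p$ and the served requesters. Let $\mathrm{OPT}_p$ be the best revenue of a BIC and IR mechanism that hires at most $b$ suppliers and credits each new requester–viewer pair, possibly in fractions, to hired suppliers who reach that viewer. Shapley division is one such crediting rule.

**Theorem 7.** *If the per-unit costs have elasticity at most $\eta$ and $\alpha_\eta\le\alpha\le1$, then posting $q=\alpha p$ and selecting suppliers greedily, as in [1], earns at least $(1-\alpha)(1-1/e)\mathrm{OPT}_p$ in expectation.*

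The experiments of [1] use Beta$(6,3)$ costs, which have elasticity at most 6. Our formula gives $\alpha_6\approx0.62$, close to the $0.6$ used there.

## V. Related Work

Sviridenko, Vondrák and Ward [5] proved the guarantee $(1-1/e)f(O)-c(O)$ for known costs. Our weights $u(t)$ come from the distorted greedy methods of [6], [7]. The closest mechanisms are those of Deng et al. [4], who make such algorithms truthful, with bicriteria welfare guarantees and nonnegative revenue. They also turn the cost-scaled greedy rule of [8] into offers of half the marginal value. Our sequential offers are that rule with a different constant. Combining its analysis with our Lemma 2 would give the ratio $1/2$ without a budget.

Under a monetary budget, Balkanski and Hartline [10] study Bayesian posted prices for value, Eden et al. [11] do so for the buyer's utility, and Cui et al. [9] give bicriteria welfare bounds. Submodular prophet inequalities [12] require a nonnegative objective. Robust markups against a single demand or supply curve appear in [13], [14]. To our knowledge, none of these works gives a multiplicative guarantee for Problem 2.

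We borrow random handicaps from perturbed greedy matching [15], random arrival times with exponential attenuation from [16], [17], and replicas and surrogates from [18].

## VI. Conclusions

With independent concave supply and known priors, posted prices attain the best polynomial-time revenue ratio as the budget grows. Without a budget, a flat commission attains the best prior-independent ratio. We have not closed the gap between $0.626$ and $1-1/e$ for efficient prior-independent mechanisms with a large budget and general concave supply.

## Appendix: Proofs

### A. Preliminaries

Let $R_j(\Delta)=\max_{q\ge0}F_j(q)(\Delta-q)^+$. We use Myerson's theory, with ironing, in the following form ([2]; see [21] for finite supports).

**Lemma 1.** *Each supplier has a virtual cost $\psi_j\ge0$, a nondecreasing function of $c_j$ with $\mathbb E(\Delta-\psi_j)^+=R_j(\Delta)$. Each requester has a virtual value $\varphi_r\le1$, a nondecreasing function of $p_r$. They satisfy the following.*

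*(i) If $j$ bears cost $c_jX_j$ in a BIC and IR mechanism, her expected payment is at least $\mathbb E[\psi_jX_j]$.*

*(ii) $\mathrm{OPT}(f)=\mathbb E\max_{|O|\le b}(f(O)-\psi(O))$, and an optimal mechanism hires a maximizer $O^*$. Given $c_{-j}$, let $A_j$ be the maximum over sets avoiding $j$, let $B_j-\psi_j$ be the maximum over sets containing $j$, and put $\Delta_j=(B_j-A_j)^+$. The mechanism either excludes $j$ or offers her a price $\pi_j\le\Delta_j$ that attains $R_j(\Delta_j)$.*

*(iii) A requester who receives gain $X_r$ in a BIC and IR mechanism pays at most $\mathbb E[\varphi_rX_r]$ in expectation. If her interim gain is a nondecreasing function of $\varphi_r$, Myerson's payments are BIC and IR and attain this bound.*

Put $\pi_j=0$ when $j$ is excluded. Let $P_j$ be her expected payment in the optimal mechanism given $c_{-j}$. It is $0$ if she is excluded and $\pi_jF_j(\pi_j)$ otherwise.

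**Lemma 2.** *Let $F_j$ have elasticity at most $\eta$, and let $\alpha\ge\alpha_\eta$. For all $s,\pi\ge0$,*

$$F_j(\pi)(s-\pi)\le sF_j(\alpha s).\tag{2}$$

*Moreover, given $c_{-j}$,*

$$s\Pr[j\in O^*,\,c_j>\alpha s]\le P_j,\qquad(1+1/\eta)\,\mathbb E[c_j\mathbf 1_{j\in O^*}]\le P_j.\tag{3}$$

*Proof.* Inequality (2) is clear if $\pi\le\alpha s$ or $\pi\ge s$. Otherwise put $t=\pi/s$. Then $F_j(\pi)\le(t/\alpha)^\eta F_j(\alpha s)$, and $\max_tt^\eta(1-t)=\alpha_\eta^\eta$. This proves (2).

For (3), assume $j$ is not excluded. The first part is (2) at $\pi=\pi_j$, rearranged. The second follows from

$$\mathbb E[c_j\mathbf 1_{c_j\le\pi}]=\pi F_j(\pi)-\int_0^\pi F_j\le\frac{\eta}{1+\eta}\,\pi F_j(\pi).\qquad\blacksquare$$

**Hiring hazards.** We view both algorithms in continuous time. The *history* records who has been hired and when, but not who has declined. Whether $j$ is hired at time $t$ depends only on the earlier history and on her own cost and coins.

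For an unhired $j$, let $h_j(t)$ be the probability, over her cost and coins, that she would have been hired by time $t$ along the given history. A history is an intersection of events, one for each supplier. By independence, conditioning on it removes exactly this set of probability $h_j(t)$ from her sample space. Her hiring hazard is therefore

$$\frac{dh_j}{1-h_j}.\tag{4}$$

The same holds if all costs are fixed and $h_j$ refers only to her coins.

### B. Proof of Theorem 1

Take a maximum coverage instance. Create a requester with value 1, a relay who follows the requester, and one supplier per set who follows the relay. Each element becomes a user who follows the suppliers whose sets contain it.

With $\tau=2$, the suppliers already see the requester and the elements do not. So $I_r$ is exactly the coverage function. Set all costs to zero, so that $F_j\equiv1$ is concave. Then $\mathrm{OPT}$ is the maximum coverage, and by IR the expected revenue is at most the expected coverage. Approximating maximum coverage within $1-1/e+\epsilon$ is NP-hard [3], and repeated runs turn a guarantee in expectation into one with high probability. ∎

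### C. Proof of Theorem 2

**Lemma 3.** *Let $F$ be concave, let $\sigma>0$, and let $q$ maximize $F(q)^u(\sigma-q)$ on $[0,\sigma]$. Then for every $\pi\ge0$,*

$$F(q)\big[u\sigma-q+(1-u)\pi\big]\ge uF(\pi)(\sigma-\pi).$$

*Proof.* Put $m=\sigma-q>0$ and $d=\pi-q$. The bracket equals $um+(1-u)d$. If $\pi\ge\sigma$, the left side is nonnegative and the right side is nonpositive.

Let $\pi<\sigma$. Concavity and the choice of $q$ give, for small $t>0$,

$$F(q)+t\big(F(\pi)-F(q)\big)\le F(q+td)\le F(q)(1-td/m)^{-1/u}.$$

Letting $t\to0$ yields $uF(\pi)\le F(q)(u+d/m)$. Multiplying by $m-d>0$ gives

$$uF(\pi)(\sigma-\pi)\le F(q)\big[um+(1-u)d-d^2/m\big].\qquad\blacksquare$$

Let $W(S)$ be the optimum of Problem 2 for $f(\cdot\mid S)$, with the full budget $b$ and *fresh* costs for all suppliers outside $S$. By Lemma 1(ii) and submodularity, $W$ is nonincreasing. Also $W(\emptyset)=\mathrm{OPT}(f)$.

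**Lemma 4.** *For every $S$ and $u$, the price rule satisfies*

$$\sum_{j\notin S}x_j\Big[s_j-q_j-(1-u)\big(W(S)-W(S+j)\big)\Big]\ge uW(S).$$

*Proof.* Apply Lemma 1(ii) to the instance defining $W(S)$. It gives $W(S)=\mathbb E[A_j+R_j(\Delta_j)]$. Owning $j$ for free, with $b$ further slots, is worth at least $\max(A_j,B_j)$. Hence $s_j+W(S+j)\ge\mathbb E[A_j+\Delta_j]$. Since $R_j(\Delta_j)\le\Delta_j-\pi_j$,

$$W(S)-W(S+j)\le s_j-\mathbb E\pi_j.\tag{5}$$

Since $f(O^*\mid S)\le\sum_{j\in O^*}s_j$ and $|O^*|\le b$, we also have

$$W(S)\le zb+\sum_j\mathbb E\big[F_j(\pi_j)(\sigma_j-\pi_j)\big].\tag{6}$$

By (5) and (1), the left side of the lemma is at least

$$uzb+\sum_jx_j\,\mathbb E\big[u\sigma_j-q_j+(1-u)\pi_j\big].$$

The $j$-th term is at least $u\,\mathbb E[F_j(\pi_j)(\sigma_j-\pi_j)]$. For $\sigma_j>0$ this is Lemma 3. For $\sigma_j=0$ the term is nonnegative and the bound is nonpositive. Now apply (6). ∎

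In Algorithm 1, $h_j(t)=1-\exp(-\int_0^tx_j)$. By (4), each unhired $j$ is hired at rate exactly $x_j(t)$.

Let $a(t)=\int_t^1u$. Summing the geometric series shows that $a=1-u$ at the start of each subinterval, so $a\le1-u$ throughout. Let $\Pi_t$ be the revenue and $S_t$ the hired set at time $t$. Until the algorithm stops, the bounded process $\Pi_t+a(t)W(S_t)$ has drift

$$\sum_jx_j\Big[s_j-q_j-a\big(W(S_t)-W(S_t+j)\big)\Big]-uW(S_t),$$

which is nonnegative by Lemma 4. At the stopping time $\zeta$ we have $a(\zeta)\le1-\zeta$. Therefore

$$\mathbb E\Pi_\zeta\ge\big(a(0)-\mathbb E[1-\zeta]\big)\,\mathrm{OPT}(f).$$

Here $a(0)=1-(1+1/b)^{-b}\ge1-1/e-1/(2eb)$.

The total hiring rate is at most $b$. So the time of the $b$-th hire stochastically dominates a Gamma variable $\Gamma$ with mean 1 and variance $1/b$. Thus $\mathbb E[1-\zeta]\le\frac12\mathbb E|\Gamma-1|\le1/(2\sqrt b)$. The two losses total at most $1/\sqrt b$. ∎

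### D. Proof of Theorem 3

In the main stage, the largest index $v_jf(j\mid S)$ never increases. We can therefore imagine a falling *clock* $y$. Supplier $j$ is approached when the clock meets her index. If her marginal value is then $s$, she is offered $\kappa(s-y)$.

Let $y_j$ be the clock when $j$ is hired. Let $y_{\rm end}$ be the clock when the budget is filled, or $0$ if it never is.

Fix the costs and a set $O$ with $|O|\le b$. Consider the run without $j$. Let $y^{-j}$ be its value of $y_{\rm end}$, and let $s$ be the marginal value of $j$ at its end. Both are independent of $v_j$.

Supplier $j$ is hired whenever $v_js>y^{-j}$ and $(1-v_j)s\ge2c_j$. If she is not hired, the two runs hire the same suppliers at the same clocks. So for the final set $S$,

$$\mathbb E\,f(j\mid S)\le\mathbb E\,y^{-j}+2c_j.$$

If $j$ is hired then $y^{-j}\le y_j$, and otherwise $y^{-j}=y_{\rm end}$. Since $y_{\rm end}>0$ implies $|S|=b$, we get $\sum_{j\in O}y^{-j}\le\sum_{i\in S}y_i$. By submodularity,

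$$f(O)-2c(O)\le\mathbb E\Big[f(S)+\sum_{i\in S}y_i\Big].$$

The right side is twice the expected revenue. The second claim follows by taking $O=O^*$ and applying (3). ∎

### E. Proof of Theorem 4

Let $(\kappa,\gamma)=(1/2,\rho)$ in case (a), and $(\kappa,\gamma)=(1/e,1-1/e)$ in case (b).

We first analyze the main stage alone, with budget $b'\le b$ and all marginal values at most $s^*$. Let $\Pi$ be its revenue, and put $G'=\max_{|O|\le b'}(f(O)-c(O)/\kappa)$. Steps 1–5 prove

$$\mathbb E\Pi\ge\gamma\,\mathbb EG'-O(b^{2/3}s^*).\tag{7}$$

Let $S_y$ be the set hired by the time the clock reaches $y$.

**Step 1: a martingale.** Let $g_j$ be predictable with $|g_j|\le B$, and let $z_j\in[0,B]$ be constants. Until $j$ is hired, define

$$Z_j=\frac{z_j-\int g_j\,dh_j}{1-h_j}.$$

At her hire, set $Z_j$ to the current value of $g_j$ and keep it there. If $|Z_j|$ reaches $B$ earlier, or the run ends, freeze $Z_j$ permanently.

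The function $h_j$ is continuous. Before freezing, $Z_j$ drifts by $(Z_j-g_j)\,dh_j/(1-h_j)$, and it jumps by $g_j-Z_j$ with hazard (4). So $Z_j$ is a bounded martingale. A sum of these martingales over any set of suppliers has at most $b$ jumps, each of size at most $2B$. Thus, at any fixed clock value,

$$\mathbb E\Big(\sum_j(Z_j-z_j)\Big)^2\le4B^2b.\tag{8}$$

**Step 2: value collected by clock $y$.** Fix the costs, a set $O$ attaining $G'$, and $y>0$. Suppose the clock reaches $y$ while $j\in O$ is unhired, with $s=f(j\mid S_y)>0$. Any $v_j$ between $y/s$ and $1-c_j/(\kappa s)$ would have led to her hire. Hence $1-h_j\le(y+c_j/\kappa)/s$.

Apply Step 1 with $g_j=0$, $B=s^*$ and $z_j=\min(s^*,y+c_j/\kappa)$. Then $Z_j\ge f(j\mid S_y)$ for all $j\in O$. By submodularity, whenever the clock reaches $y$,

$$f(S_y)\ge G'-yb'-\mathcal E(y),\qquad\mathbb E\,\mathcal E(y)^2\le4(s^*)^2b,\tag{9}$$

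where $\mathcal E(y)=\sum_{j\in O}(Z_j-z_j)$.

**Step 3: weights.** Define

$$u^*(y)=\begin{cases}1/y,&0<y\le2,\\[2pt]\frac13+\frac4{3y^3},&y\ge2.\end{cases}$$

Let $u(y)=\max(u^*(y),1-\rho)$ in case (a), and $u(y)=\max(1/y,1/e)$ in case (b). In both cases

$$u(1)=1,\qquad\int_1^\infty(-u')\,dy=\gamma,\qquad\int_1^\infty y(-u')\,dy=1.\tag{10}$$

To check (a), note that $u^*(Y)=1-\rho$ when $2/Y^2=\ln2-\frac12$. The last integral is $\ln2+\frac12-2/Y^2$.

Fix $\lambda\in(0,s^*]$. Give a hire with marginal value $s$ at clock $y\ge\lambda$ the *credit*

$$g(s,y)=u(y/\lambda)\,s-\kappa(s-y)-\lambda.$$

Let $\mu$ be the measure $-d[u(y/\lambda)]$ on $[\lambda,\infty)$. The revenue from this hire is $\lambda+g(s,y)+s\,\mu([\lambda,y])$.

Let $\Pi_\lambda$ be the revenue and $C_\lambda$ the total credit collected by clock $\lambda$. Summing over hires gives $\Pi_\lambda=\lambda|S_\lambda|+C_\lambda+\int f(S_y)\,d\mu$. By (9) and (10), whenever the clock reaches $\lambda$,

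$$\Pi_\lambda+\lambda(b'-|S_\lambda|)\ge\gamma G'+C_\lambda-\int\mathcal E\,d\mu.\tag{11}$$

**Step 4: credits are nonnegative on average.** Rescale so that $\lambda=1$. In case (b), every credit is nonnegative, because

$$g(s,y)=(s-y)\big(u(y)-1/e\big)+\big(yu(y)-1\big).$$

In case (a) we leave the costs random. We claim that $\int g\,dh_j\ge0$ along every history, at every clock value at least $\lambda$.

Write $\theta=1-v_j$. Along a history, the values of $\theta$ for which $j$ would already have been approached form an interval $[0,\bar\theta]$. Her marginal value $s(\theta)$ when approached is nonincreasing in $\theta$. Put $w(\theta,s)=u^*((1-\theta)s)-1/s-\theta/2$. Since $u\ge u^*$,

$$\int g\,dh_j\ \ge\ \int_0^{\bar\theta}\frac{s(\theta)\,F_j(\theta s(\theta)/2)}{\theta}\cdot\theta\,w(\theta,s(\theta))\,d\theta.$$

The first factor is nonnegative. It is nonincreasing, because $s$ is nonincreasing and $F_j$ has elasticity at most 1. So it suffices to show that

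$$\int_0^{t}\theta\,w(\theta,s(\theta))\,d\theta\ge0\quad\text{for all }t\le\bar\theta.\tag{12}$$

*Reduction to constant paths.* With $y=(1-\theta)s$, we have

$$s^2\,\partial_sw=1-\frac{\min(1,4/y^2)}{1-\theta}.$$

So $w(\theta,\cdot)$ decreases up to $m(\theta)=2(1-\theta)^{-3/2}$ and increases afterwards. Let $\theta_0=\sup\{\theta\le t:s(\theta)\ge m(\theta)\}$, or $0$ if this set is empty, and put $\bar s=m(\theta_0)\ge2$. Since $m$ is continuous and increasing, $\bar s$ lies between $s(\theta)$ and $m(\theta)$ for every $\theta\ne\theta_0$. Hence $w(\theta,s(\theta))\ge w(\theta,\bar s)$.

*Constant paths.* For a constant $s\ge2$, put $g^*(y)=u^*(y)s-(s-y)/2-1$. Then (12) says that

$$H(y_0):=\int_{y_0}^s(s-y)\,g^*(y)\,dy\ge0\quad\text{for }0<y_0\le s.$$

Direct integration gives

$$s\int_2^s(s-y)u^*(y)\,dy=\frac{(s-2)^2(s+1)}6=\int_2^s\Big(\frac{(s-y)^2}2+s-y\Big)dy,$$

so $H(2)=0$. On $[2,s]$ the function $g^*$ is convex with $g^*(2)=0$. It is therefore first nonpositive and then nonnegative, which gives $H\ge0$ on $[2,s]$. For $y\le2$ we have $g^*(y)=(s-y)(1/y-1/2)\ge0$. This proves the claim.

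Return to the original scale, and apply Step 1 to the credits with $z_j=0$ and $B=2s^*$. By the claim, $Z_j\le0$ before $j$ is hired, so an early freeze at the boundary can only be at $-B$. Thus $Z_j$ never exceeds her realized credit, which is zero if she is unhired. So $C_\lambda\ge\sum_jZ_j$.

By (8), (9) and Minkowski's inequality, in both cases the right side of (11) is at least $\gamma G'-\mathcal E_\lambda$, where $\mathbb E\,\mathcal E_\lambda^2=O((s^*)^2b)$.

**Step 5: choosing $\lambda$.** Let $K=\lceil b^{1/3}\rceil$. Take for $\lambda$ the smallest point of the grid $\{is^*/K:1\le i\le K\}$ that is at least $y_{\rm end}$. Every hire earns at least its clock value, and $y_{\rm end}>0$ only if the budget is filled. Therefore

$$\Pi\ge\Pi_\lambda+y_{\rm end}(b'-|S_\lambda|)\ge\gamma G'-\max_{\lambda'}|\mathcal E_{\lambda'}|-\frac{bs^*}K,$$

where the maximum is over the grid. Its expectation is $O(s^*\sqrt{Kb})$. This proves (7). In case (b) the argument holds for fixed costs.

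**Step 6: the warm-up.** Let $S_0$, $D$ and $T$ be the suppliers who were hired, declined and were not approached in the warm-up. Let $s_j$ be the marginal value of $j\in D$ at her offer. For any $O$,

$$f(O)\le f(S_0)+\sum_{j\in O\cap D}s_j+f(O\cap T\mid S_0).$$

Put $G=\max_{O\subseteq T,\,|O|\le b}\big(f(O\mid S_0)-c(O)/\kappa\big)$.

In case (b), $s_j<e\,c_j$ on $D$. So $f(O)-e\,c(O)\le f(S_0)+G$ whenever $|O|\le b$.

In case (a), whether $j$ is approached in the warm-up, and at what marginal value, depends only on $c_{-j}$. Apply the first part of (3), with $\alpha=1/e\ge1/4$, if she is approached. Apply the second part if she is not. This gives $\mathrm{OPT}(f)\le\mathbb E[f(S_0)+G]$.

Given the warm-up, the costs in $T$ keep their priors, and all remaining marginal values are at most $s^*=f(S_0)/k$. The main stage runs on $f(\cdot\mid S_0)$ with $b'=b-k$. Keeping a uniformly random subset of at most $b'$ members of an optimal set shows, by submodularity, that $G'\ge(1-k/b)G$. By (7), the expected total revenue is at least

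$$\mathbb E\Big[\big(1-1/e-O(b^{2/3}/k)\big)f(S_0)+\gamma(1-k/b)G\Big]\ge\big(\gamma-O(b^{-1/6})\big)\,\mathbb E[f(S_0)+G].$$

The last sentence of (b) follows from (3), since $1+1/\eta\ge e$. ∎

### F. Proof of Theorem 5

Put $w_r=\max(\varphi_r,0)\in[0,1]$ and $f_w=\sum_rw_rI_r$. Lemma 1 gives $\mathrm{OPT}_2\le\mathbb E\,\mathrm{OPT}(f_w)$.

Let $\mathcal A$ be the $(1-1/e-\epsilon)$-approximate mechanism of Section III-B. Let $Y_r(\omega)$ be the expectation of $I_r(M)/U$ when $\mathcal A$ runs on $f_w$ with $w_r=\omega$, and with the other weights and all costs drawn from their priors.

**The mechanism.** For each requester $r$, independently:

1. Draw $m$ *surrogates* from the law of $w_r$. For each surrogate $\omega$, use fresh simulations to toss $m$ coins with mean $Y_r(\omega)$. Its *score* is the fraction of heads.
2. Draw $m-1$ *replicas* from the same law, and rank the reported $w_r$ among them.
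3. Let $w'_r$ be the surrogate whose score has that rank. Break all ties uniformly.

Run $\mathcal A$ on $f_{w'}$, and serve $r$ if and only if $w_r>0$. Under truthful reporting the rank is uniform and independent of the surrogates, so $w'$ has the law of $w$.

**Incentives.** The binomial family has monotone likelihood ratios. So the conditional mean of $Y_r$ given a surrogate's score is nondecreasing in the score. The rank is stochastically nondecreasing in $w_r$. Hence the interim gain of $r$ is a nondecreasing function of $\varphi_r$.

Myerson's payment is linear in the interim gains of her finitely many types. One simulation per type gives an unbiased estimate of it, which we charge. By Lemma 1(iii) this is BIC and interim IR, and it collects $U\,\mathbb E[w_rY_r(w'_r)]$ in expectation. Suppliers face $\mathcal A$ and keep its incentives.

**Revenue.** Let $w_{(i)}$ be the sorted values of $w_r$ and its replicas. Let $\omega_{(i)}$ be the sorted surrogates, and let $\hat Y_i$ be the score of $\omega_{(i)}$. A score has mean absolute error at most $1/(2\sqrt m)$. Exchangeability and the rearrangement inequality give

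$$\mathbb E[w_rY_r(w'_r)]\ge\frac1m\,\mathbb E\sum_iw_{(i)}\hat Y_i-\frac1{2\sqrt m}.$$

The quantity $\frac1m\sum_i|w_{(i)}-\omega_{(i)}|$ is the $L^1$ distance between two empirical distribution functions on $[0,1]$, so its mean is at most $1/\sqrt{2m}$. Scores are unbiased, so

$$\mathbb E[w_rY_r(w'_r)]\ge\mathbb E[w'_rY_r(w'_r)]-2/\sqrt m.$$

Summing over $r$ and subtracting the supplier payments, the revenue is at least $(1-1/e-\epsilon)\,\mathbb E\,\mathrm{OPT}(f_{w'})-2U^2/\sqrt m$. Take $m=\lceil4U^4/\epsilon^2\rceil$. ∎

### G. Proof of Theorem 6

Let $S$ be the final set. We define numbers $s_j$, not depending on $c_j$, such that $j\notin S$ implies $c_j>\alpha s_j$ and $f(j\mid S)\le s_j$.

For sequential offers, let $s_j$ be the marginal value of $j$ at her turn.

For Shapley division, let $S^{-j}$ be the potential maximizer among sets avoiding $j$, and put $s_j=f(j\mid S^{-j})$. If $j\notin S$, then $S=S^{-j}$ and $c_j>\alpha\phi_j(S+j)$. Submodularity gives $\phi_j(S+j)\ge s_j$.

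In both cases,

$$f(O^*)\le f(S)+\sum_{j\in O^*}s_j\mathbf 1[c_j>\alpha s_j].$$

By (3), the sum has expectation at most the optimal mechanism's expected payments. So $\mathbb Ef(S)\ge\mathrm{OPT}(f)$, and the revenue is $(1-\alpha)f(S)$.

For the upper bound, take one supplier of value 1. A truthful IR mechanism hires her with a nonincreasing probability $x(c)$ and pays at least $c\,x(c)+\int_c^1x$.

- If her cost is surely zero, the optimum is 1, and the ratio is at most $1-\int_0^1x$.
- If her cost is uniform on $[0,1]$, the optimum is $1/4$, and the ratio is at most $4\int_0^1(1-2c)x(c)\,dc$.

Averaging with weights $2/3$ and $1/3$, the smaller ratio is at most

$$\frac23+\frac23\int_0^1(1-4c)\,x(c)\,dc\le\frac23+\frac1{12}=\frac34.\qquad\blacksquare$$

### H. Proof of Theorem 7

For each possible new requester–viewer pair $\ell$, let $N_\ell$ be the suppliers who reach the viewer. For $\xi\ge0$ define

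$$\Lambda(\xi)=\max_{|M|\le b}\sum_\ell\max_{j\in M\cap N_\ell}\xi_j,$$

where an empty maximum is 0. Lemma 1(i) gives $\mathrm{OPT}_p\le\mathbb E\Lambda(\xi)$ for $\xi_j=(p-\psi_j)^+$.

Each $\xi_j$ lies in $[0,p]$, and its mean is $R_j(p)\le pF_j(\alpha p)$ by (2). The function $\Lambda$ is convex and nondecreasing in each coordinate. By independence, replacing each $\xi_j$ in turn by $p\,\mathbf 1[c_j\le\alpha p]$ cannot lower $\mathbb E\Lambda$.

After all replacements, $\Lambda$ equals $p$ times the largest total gain from at most $b$ suppliers who accept $\alpha p$. Greedy selection obtains a $1-1/e$ fraction of this [1], and the operator keeps a $1-\alpha$ fraction of the proceeds. ∎
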